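# A Short Correctness Proof for Transformations of Logic Programs on Infinite Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the unfold/fold rules that Pettorossi, Proietti, and Senni introduced for $\omega$-programs, that is, logic programs with negation whose predicates may take one infinite list as an argument. Their main theorem says that every admissible transformation sequence starting from a locally stratified $\omega$-program preserves local stratification and the perfect model. We give a short, self-contained proof for the same seven rules and the same admissibility conditions. We fix one model, assign a natural number to each of its atoms, and check one linear inequality along the sequence. No proof trees are needed. Admissibility refers to the steps by which a clause has actually been derived, and we show by an example that identical clauses with different derivations must not share their histories.

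## 1 Introduction

The unfold/fold rules (Burstall and Darlington 1977; Tamaki and Sato 1984) have long been used for deriving programs and for proving their properties. The difficult part of their theory concerns folding, which may turn a well-founded definition into a circular one. Negation adds a further difficulty: a condition on folding that suffices for stratified programs (Seki 1991) no longer suffices when negative literals can be unfolded (Seki 2009).

Pettorossi, Proietti, and Senni (2010) gave a system with positive and negative unfolding and folding for *$\omega$-programs*, which define predicates on infinite lists. They proved that, for locally stratified $\omega$-programs, every *admissible* transformation sequence preserves the perfect model. Their proof converts the proof trees of each program into proof trees of the next one, and back. It measures atoms by pairs made of an ordinal and a number, develops an algebra of these pairs, and maintains a consistency condition at all nodes of a tree. Inside the induction on the sequence there is a transfinite induction on strata, and inside that there is a further induction for each direction of the conversion.

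In this paper we prove the same theorem by a simpler argument, based on three observations.

(i) The perfect models of the intermediate programs are not needed. It is enough to check that one fixed interpretation remains a model, and that each of its atoms remains the head of a suitable clause instance.

(ii) Only the body atoms in the stratum of the head can cause circularity. If we weigh these atoms alone, then natural numbers suffice and the two negative rules cost nothing.

(iii) A sequence of $n$ steps contains at most $n$ foldings. If a folding costs one unit and a clause of the initial program is worth $n+1$ units, then the head always outweighs the body, and there are no ties to break.

The resulting induction on the sequence has no inner induction. The history of a clause, on which admissibility depends, is understood as the chain of steps that produced that copy of the clause (see Remark 1).

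The rest of the paper is organized in this way. Section 2 recalls $\omega$-programs and their semantics, and Section 3 recalls the rules. Section 4 states the theorem and illustrates the idea of the proof. Section 5 discusses related work. The complete proof is in the Appendix.

## 2 Programs on Infinite Lists

The language has three types. The constants of type `elem` form a finite, non-empty set $\Sigma$. The only function symbol with result type `ilist` is the constructor $[\![\_|\_]\!]$, whose arguments have types `elem` and `ilist`. All other function symbols, which include at least one constant, have arguments and result of type `fterm`. Every predicate has *at most one* argument of type `ilist`. Terms are finite expressions, and substitutions and most general unifiers are the usual typed ones (Lloyd 1987).

An *$\omega$-program* is a set of clauses $H\leftarrow G$, where $H$ is an atom and $G$ is a finite, possibly empty, conjunction of literals. By the *atoms of* $G$ we mean its positive literals. A variable of $G$ that does not occur in $H$ is *existential*.

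A *valuation* $v$ maps the variables of types `fterm`, `elem`, and `ilist` to variable-free terms of type `fterm`, to elements of $\Sigma$, and to infinite lists in $\Sigma^\omega$, respectively. It extends to terms, literals, and clauses, with $[\![\_|\_]\!]$ interpreted as prefixing an element to a list. We call $v(A)$ a *ground atom* and $v(\gamma)$ a *ground instance* of the clause $\gamma$, or of any program containing $\gamma$. An *interpretation* is a set of ground atoms. It is a *model* of $P$ if it satisfies all ground instances of $P$.

A *local stratification* $\sigma$ assigns to each ground atom a countable ordinal, called its *stratum*. We set $\sigma(\neg A)=\sigma(A)+1$. A clause or program is *locally stratified w.r.t.* $\sigma$ if $\sigma(H)\ge\sigma(L)$ for each of its ground instances $H\leftarrow G$ and each literal $L$ of $G$.

The *perfect model* $M(P)$ of such a program is given by the standard iterated construction, whose result does not depend on the choice of $\sigma$ (Przymusinski 1988; Apt and Bol 1994). Suppose that the part $M_{<\alpha}$ of $M(P)$ below stratum $\alpha$ has been constructed. Let $S_0=\emptyset$ and

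$$S_{i+1}=\{H \mid \sigma(H)=\alpha,\ H\leftarrow G \text{ is a ground instance of } P,\ M_{<\alpha}\cup S_i\models G\}.$$

The negative literals of $G$ refer to lower strata, so these sets increase. Their union is the part of $M(P)$ in stratum $\alpha$, and the least $i$ with $H\in S_i$ is the *stage* of $H$. Since bodies are finite, $M(P)$ is a model of $P$. Moreover, by construction:

**(F)** Every $H\in M(P)$ is the head of a ground instance $H\leftarrow G$ of $P$ such that $M(P)\models G$ and the atoms of $G$ of stratum $\sigma(H)$ have smaller stage than $H$.

## 3 Transformation Rules

The following rules are those of Pettorossi et al. (2010). A *transformation sequence* is a sequence $P_0,\dots,P_n$ of $\omega$-programs in which each $P_{k+1}$ comes from $P_k$ by one rule application. A predicate is *old* if it occurs in $P_0$, and *new* if it is introduced by rule R1. Atoms are called old or new according to their predicates. We write $\mathit{Defs}_k$ for the set of clauses introduced by R1 in the first $k$ steps.

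Below, $\gamma$ is a clause of $P_k$, and $P_k'$ and $\mathit{Defs}_k'$ are variants of $P_k$ and $\mathit{Defs}_k$ that share no variables with $\gamma$.

**R1. Definition Introduction.** Add $m\ge1$ clauses $p(X_1,\dots,X_d)\leftarrow B_i$, for $i=1,\dots,m$, called the *definition* of $p$. Here $p$ occurs in none of $P_0,\dots,P_k$, the bodies are non-empty and contain old predicates only, and $X_1,\dots,X_d$ are distinct variables, each occurring in some body.

**R2. Instantiation.** Let $X$ be a variable of type `ilist` in $\gamma$. Replace $\gamma$ by the clauses $\gamma\{X/[\![s|X]\!]\}$, for $s\in\Sigma$.

**R3. Positive Unfolding.** Let $\gamma$ be $H\leftarrow B_L\wedge A\wedge B_R$. Let $\gamma_i\colon K_i\leftarrow B_i$, for $i=1,\dots,m$ with $m\ge0$, be all the clauses of $P_k'$ whose heads unify with $A$, and let $\vartheta_i$ be a most general unifier of $A$ and $K_i$. Replace $\gamma$ by the clauses $\eta_i\colon (H\leftarrow B_L\wedge B_i\wedge B_R)\vartheta_i$.

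**R4. Negative Unfolding.** Let $\gamma$ be $H\leftarrow B_L\wedge\neg A\wedge B_R$, and let $\gamma_i$ and $\vartheta_i$ be as in R3. Suppose that, for all $i$, we have $A=K_i\vartheta_i$ and $\gamma_i$ has no existential variables. By moving $\neg$ inwards and then $\vee$ outwards, rewrite $\neg(B_1\vartheta_1\vee\dots\vee B_m\vartheta_m)$ as an equivalent disjunction $D_1\vee\dots\vee D_r$, with $r\ge 0$, of conjunctions of literals. Replace $\gamma$ by the clauses $\eta_j\colon H\leftarrow B_L\wedge D_j\wedge B_R$.

**R5. Subsumption.** Delete $\gamma$ if its head is an instance of the head of another clause of $P_k$ whose body is empty.

**R6. Positive Folding.** Let $\delta\colon K\leftarrow B$ be the only clause of a definition in $\mathit{Defs}_k'$, and let $\gamma$ be $H\leftarrow B_L\wedge B\vartheta\wedge B_R$. Suppose that, for each existential variable $X$ of $\delta$, the term $X\vartheta$ is a variable that occurs neither in $H,B_L,B_R$ nor in $Y\vartheta$ for any other variable $Y$ of $B$. Replace $\gamma$ by $\eta\colon H\leftarrow B_L\wedge K\vartheta\wedge B_R$.

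**R7. Negative Folding.** Let $K\leftarrow L_1,\ \dots,\ K\leftarrow L_q$ be a definition in $\mathit{Defs}_k'$ whose bodies are single literals and whose clauses have no existential variables. Let $\gamma$ be $H\leftarrow B_L\wedge(\overline{L}_1\wedge\dots\wedge\overline{L}_q)\vartheta\wedge B_R$, where $\overline L$ denotes the literal complementary to $L$. Replace $\gamma$ by $\eta\colon H\leftarrow B_L\wedge\neg K\vartheta\wedge B_R$.

The clauses that replace $\gamma$ in R2, R3, R4, R6, and R7 are *derived from* $\gamma$. The *descendants* of a clause are obtained from it by zero or more such derivations.

## 4 Correctness of the Transformation Rules

We first recall the conditions under which the rules are applied. Let $P_0$ be locally stratified w.r.t. $\sigma$.

**Definition 1 ($\sigma$-Maximal Atom, $\sigma$-Tight Clause).** An atom $A$ of the body of $H\leftarrow G$ is *$\sigma$-maximal* if $\sigma(v(A))\ge\sigma(v(L))$ for all valuations $v$ and all literals $L$ of $G$. The clause is *$\sigma$-tight* if it has a $\sigma$-maximal atom $A$ with $\sigma(v(A))=\sigma(v(H))$ for all $v$.

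**Definition 2 (Foldable Clause).** A clause is *foldable* if either its head is old, or it is a descendant of a clause derived by positive unfolding w.r.t. an old $\sigma$-maximal atom.

**Definition 3 (Admissible Transformation Sequence).** A transformation sequence $P_0,\dots,P_n$ is *admissible* if:

1. $\mathit{Defs}_n$ is locally stratified w.r.t. $\sigma$;
2. in each application of R6, $\delta$ is $\sigma$-tight and $\gamma$ is foldable;
3. in each application of R7, $\eta$ is locally stratified w.r.t. $\sigma$.

**Remark 1.** Being foldable depends on how a clause was obtained. If two derivations give syntactically equal clauses, neither copy acquires the history of the other. One may keep both copies, or identify them and regard the result as foldable only if both are. Our proof covers both conventions. Example 2 shows that the theorem would fail if one foldable copy sufficed.

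The following two results are due to Pettorossi et al. (2010). Our proofs are in the Appendix.

**Lemma 1 (Preservation of Local Stratification).** *Let $P_0$ be an $\omega$-program locally stratified w.r.t. $\sigma$, and let $P_0,\dots,P_n$ be admissible. Then $P_0\cup\mathit{Defs}_n$ and all programs $P_k$ are locally stratified w.r.t. $\sigma$.*

**Theorem 1 (Correctness of Admissible Transformation Sequences).** *Let $P_0$ be a locally stratified $\omega$-program, and let $P_0,\dots,P_n$ be admissible in the sense of Definition 3 and Remark 1. Then $P_0\cup\mathit{Defs}_n$ and $P_n$ are locally stratified, and $M(P_0\cup\mathit{Defs}_n)=M(P_n)$.*

Let us comment on the idea of the proof. We give a weight to each atom of $M(P_0\cup\mathit{Defs}_n)$. The *slack* of a ground instance with a true body is the weight of its head minus the weights of the body atoms in the same stratum. For each true atom we keep track of one such instance with positive slack. Initially the slack is $n+1$ for old atoms and at least $1$ for new ones. Positive folding lowers it by at most $1$, and no other rule lowers it. The unfolding required by Definition 2 supplies enough slack for all the foldings that may follow.

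**Example 1.** Let $\Sigma=\{a,b\}$, let $\sigma$ be constant, and let $P_0$ consist of $q([\![b|X]\!])\leftarrow$ and $q([\![a|X]\!])\leftarrow q(X)$. We introduce $f(X)\leftarrow q(X)$, unfold it, and fold once, so that $n=3$. If the list $t$ begins with $a^jb$, then $q(t)$ has weight $4(j+1)$ and $f(t)$ has weight $4(j+1)+1$. For $j\ge1$, the atom $f(t)$ is supported in turn by instances of

$$f(X)\leftarrow q(X),\qquad f([\![a|X]\!])\leftarrow q(X),\qquad f([\![a|X]\!])\leftarrow f(X),$$

with slacks $1$, $5$, and $4$. Folding without the unfolding would give $f(X)\leftarrow f(X)$, with slack $0$.

The next example explains Remark 1.

**Example 2.** Let $P_0$ consist of

$$a(0)\leftarrow\qquad a(1)\leftarrow a(X)\wedge\neg e(X)\qquad c(1)\leftarrow\qquad e(X)\leftarrow e(X)\wedge\neg c(X).$$

We introduce $\delta\colon f\leftarrow a(X)\wedge\neg e(X)$, and give the atoms with predicates $c,e,a,f$ the strata $0,1,2,2$, respectively. Then $\delta$ is $\sigma$-tight. Also, $f\in M(P_0\cup\{\delta\})$, because $a(0)$ is true and $e(0)$ is false. Negative unfolding of $\delta$ gives

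$$\eta_1\colon f\leftarrow a(X)\wedge\neg e(X)\qquad\qquad \eta_2\colon f\leftarrow a(X)\wedge c(X).$$

Clause $\eta_1$ is not foldable. By unfolding $\eta_2$ w.r.t. $c(X)$, and the result w.r.t. the $\sigma$-maximal atom $a(1)$, we obtain a foldable copy of $\eta_1$. If the two copies were merged into one foldable clause, folding with $\delta$ would leave $f\leftarrow f$ as the only clause for $f$, and $f$ would become false.

## 5 Related Work and Conclusions

The closest work is that of Pettorossi et al. (2010), which contains the only other proof of Theorem 1 known to us. The rules, the admissibility conditions, and the idea of counting atoms within a single stratum come from that paper. Our proof of Lemma 1 is a condensed form of the routine argument given there. Related systems for programs with negation were studied by Seki (1991, 2009), Roychoudhury et al. (2002), and Fioravanti et al. (2004), under different conditions on the rules.

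The use of weights for justifying folding goes back to Tamaki and Sato (1984). The view that unfolding earns a credit which folding spends underlies the counters of Kanamori and Fujita (1986), the measures of Roychoudhury et al. (2002), and the improvement theory of Sands (1996). For definite programs, Pettorossi et al. (2007) choose clause weights according to the transformation sequence at hand. Our constant $n+1$ is a simple choice of that kind.

Lemma 3 below is a version, for locally stratified programs, of the principle of Fages (1991) that well-supported models are stable. Well-foundedness of the transformed program is also central to Bossi and Etalle (1994), for acyclic programs, and to Pettorossi and Proietti (2008), for annotated definite programs. Here only one instance for each true atom has to be decreasing, so no termination assumption is involved.

Our contribution is the invariant of Proposition 1, which combines these ideas so that each rule is checked on one or two clause instances. It dispenses with proof trees and their equivalence with the perfect model, with the algebra of pairs, and with the ordering that breaks ties between new and old atoms. Transfinite induction occurs once, in Lemma 3, which does not mention the rules.

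## Appendix A. Proofs for Section 4

We begin with the preservation of local stratification. Throughout, the treatment of each rule uses the notation of Section 3.

**Proof of Lemma 1.** For $P_0\cup\mathit{Defs}_n$ the claim follows from Condition 1. For literals $L$ and $L'$, write $L\preceq L'$ if $\sigma(v(L))\le\sigma(v(L'))$ for all $v$. This relation is transitive. It is also preserved by substitutions, because $X\mapsto v(X\vartheta)$ is a valuation.

We argue by induction on $k$. Rules R1 and R7 are covered by Conditions 1 and 3, rule R2 applies a substitution, and R5 deletes a clause. For the remaining rules it suffices to consider the literals that they insert.

*Rule R3.* Each literal $L$ of $B_i\vartheta_i$ satisfies $L\preceq K_i\vartheta_i=A\vartheta_i\preceq H\vartheta_i$.

*Rule R4.* Each literal of $D_j$ is $C$ or $\neg C$, where the atom $C$ occurs, possibly negated, in some $B_i\vartheta_i$. Thus $C\preceq K_i\vartheta_i=A$, and $C\preceq\neg C\preceq\neg A\preceq H$.

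*Rule R6.* By tightness, $K\preceq A$ for some atom $A$ of $B$. Thus $K\vartheta\preceq A\vartheta\preceq H$. ∎

The next two lemmas are independent of the rules. The first one shows that ordinary unification is adequate for infinite lists.

**Lemma 2 (Lifting).** *Let $A$ and $K$ be atoms with no common variables, and let $v(A)=v(K)$. Then $A$ and $K$ are unifiable, and for each most general unifier $\vartheta$ there is a valuation $u$ with $u(Z\vartheta)=v(Z)$ for all variables $Z$.*

**Proof.** Let $\tau$ bind each variable of type `fterm` or `elem` in $A$ or $K$ to its value under $v$. The arguments of type `ilist`, if present, have the forms $[\![e_1,\dots,e_i|X]\!]$ and $[\![f_1,\dots,f_j|Y]\!]$, where $X\ne Y$ and, by symmetry, $0\le i\le j$. In this case let $\tau$ also bind $X$ to $[\![v(f_{i+1}),\dots,v(f_j)|Y]\!]$. Since $v(A)=v(K)$, we have $A\tau=K\tau$ and $v(Z\tau)=v(Z)$ for all $Z$. Write $\tau=\vartheta\rho$ and take $u(Z)=v(Z\rho)$. ∎

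**Lemma 3 (Recognizing the Perfect Model).** *Let $P$ be locally stratified w.r.t. $\sigma$, let $I$ be a model of $P$, and let $w\colon I\to\mathbb N$. Suppose that each $H\in I$ is the head of a ground instance $H\leftarrow G$ of $P$ such that $I\models G$ and $w(A)<w(H)$ for all atoms $A$ of $G$ of stratum $\sigma(H)$. Then $I=M(P)$.*

**Proof.** Assume, by induction on $\alpha$, that $I$ and $M(P)$ agree below stratum $\alpha$. In a ground instance with head of stratum $\alpha$, they then agree on all body literals, except possibly the atoms of stratum $\alpha$. Since $I$ is a model, induction on $i$ gives $S_i\subseteq I$ for the sets $S_i$ of Section 2. Since $M(P)$ is a model, induction on $w(H)$ gives $H\in M(P)$ for each $H\in I$ of stratum $\alpha$. ∎

From now on we fix an admissible sequence $P_0,\dots,P_n$ and set

$$Q_k=P_k\cup(\mathit{Defs}_n-\mathit{Defs}_k),\qquad M=M(Q_0),\qquad N=n+1.$$

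Thus $Q_0=P_0\cup\mathit{Defs}_n$ and $Q_n=P_n$. By Lemma 1, each $Q_k$ is locally stratified w.r.t. $\sigma$. The word *true* will always mean true in $M$. Since R1 introduces fresh predicates, we have:

**(O1)** Rule R1 leaves $Q_k$ unchanged, and the other rules change $Q_k$ as they change $P_k$. A predicate occurring in $P_k$ has the same clauses in $Q_k$ as in $P_k$.

**(O2)** The clauses of $Q_0$ for a new predicate are those of its definition. Hence, by (F) and because $M$ is a model, a new ground atom is true iff it is the head of a ground instance of its definition with a true body.

**Definition 4 (Weight).** We define $w\colon M\to\mathbb N$. For a true ground conjunction $G$, we write $w_H(G)$ for the sum of $w(A)$ over the atoms $A$ of $G$ with $\sigma(A)=\sigma(H)$, counted with multiplicity.

(i) For each old $H\in M$, choose an instance $H\leftarrow G$ as in (F). It is an instance of $P_0$, so the atoms of $G$ are old. By recursion on the stage, set
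$$w(H)=N+w_H(G).$$

(ii) For each new $H\in M$, set
$$w(H)=\max\{N,\ 1+\min_G w_H(G)\},$$
where $G$ ranges over the true bodies of the ground instances $H\leftarrow G$ of $\mathit{Defs}_n$. There is at least one such body by (O2), and its atoms are old.

Every weight is at least $N$. We also have:

**(W)** If $K\leftarrow G$ is a ground instance of a $\sigma$-tight clause of $\mathit{Defs}_n$ and $G$ is true, then $K$ is true and $w(K)\le 1+w_K(G)$.

Indeed, by tightness $G$ has an atom of stratum $\sigma(K)$, so $w_K(G)\ge N$. Both terms of the maximum in (ii) are therefore at most $1+w_K(G)$.

**Definition 5 (Slack, Witness).** Let $H\leftarrow G$ be a ground instance of a clause $\gamma$ of $Q_k$, with $H$ and $G$ true. Its *slack* is $w(H)-w_H(G)$. It is a *$k$-witness for $H$* if its slack is at least $N-k$ when $\gamma$ is foldable, and at least $1$ otherwise.

Since $k\le n$, every $k$-witness has positive slack.

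**Proposition 1.** *For $k=0,\dots,n$:*

*(Soundness) $M$ is a model of $Q_k$;*

*(Completeness) every atom of $M$ has a $k$-witness.*

**Proof.** We use induction on $k$, and call the two properties (S) and (C).

*Basis.* $M$ is a model of $Q_0$, and the foldable clauses of $Q_0$ are those of $P_0$. For an old atom, the instance chosen in Definition 4(i) has slack $N$. For a new atom, an instance attaining the minimum in Definition 4(ii) has slack at least $1$.

*Step.* Assume (S) and (C) for some $k<n$. By (O1), there is nothing to prove for R1. Every other rule removes one clause $\gamma$. For (S), we need only check the clauses derived from $\gamma$.

For (C), a $k$-witness whose clause remains in the program is also a $(k+1)$-witness. So we consider a $k$-witness $v(\gamma)$, with slack $s$. It suffices to find a ground instance of a clause $\eta$ of $Q_{k+1}$, with the same head and a true body, such that one of the following holds:

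(a) its slack is at least $N-k-1$ (note that $N-k-1\ge1$);

(b) its slack is at least $s$, and $\eta$ is foldable only if $\gamma$ is.

By Definition 2 and Remark 1, the second part of (b) holds for every $\eta$ derived from $\gamma$, unless the step is a positive unfolding w.r.t. an old $\sigma$-maximal atom.

*Case 1 (rule R2).* Every infinite list consists of an element of $\Sigma$ followed by an infinite list. Hence the derived clauses together have exactly the ground instances of $\gamma$. This gives (S) and (b).

*Case 2 (rule R3).* Each $\eta_i$ is a logical consequence of $\gamma$ and $\gamma_i$, so (S) holds.

For (C), the atom $v(A)$ is true and so has a $k$-witness, with slack $t\ge1$. By (O1), this witness is an instance of a clause of $P_k'$. That clause shares no variables with $\gamma$, so we may assume that $v$ yields both witnesses. By Lemma 2, the clause is one of the $\gamma_i$, and

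$$v(H\leftarrow B_L\wedge B_i\wedge B_R)$$

is a ground instance of $\eta_i$. Its body is true. There are two subcases.

*Case 2.1: $\sigma(v(A))=\sigma(v(H))$.* The slack of this instance is $s+t$. If $A$ is old, then $\gamma_i$ is foldable, so $t\ge N-k$ and (a) holds. Otherwise (b) holds.

*Case 2.2: $\sigma(v(A))<\sigma(v(H))$.* Neither $v(A)$ nor any atom of $v(B_i)$ is counted, so the slack is still $s$. If $A$ is $\sigma$-maximal, then no body atom of $v(\gamma)$ is counted, so $s=w(v(H))\ge N$ and (a) holds. Otherwise (b) holds.

*Case 3 (rule R4).* For any valuation $v$, the ground instances of $Q_k$ with head $v(A)$ are exactly the clauses $v(A\leftarrow B_i\vartheta_i)$. These are instances because $A=K_i\vartheta_i$. Conversely, by (O1) and Lemma 2, an instance with head $v(A)$ has the form $v'(\gamma_i)$. From $v'(K_i)=v(K_i\vartheta_i)$ we get $v'(X)=v(X\vartheta_i)$ for all variables $X$ of $K_i$, and $\gamma_i$ has no other variables.

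By (S) and (C) for $k$, it follows that $v(A)$ is true iff some $v(B_i\vartheta_i)$ is true. Hence the body of $v(\gamma)$ is true iff the body of some $v(\eta_j)$ is true. This gives (S). For (C), take such an instance $v(\eta_j)$. The atoms of $v(D_j)$ have strata at most $\sigma(v(A))<\sigma(v(H))$, so the slack is unchanged and (b) holds.

*Case 4 (rule R5).* No clause is derived, so (S) holds. The subsuming clause has a ground instance with the same head as $v(\gamma)$ and an empty body. Its slack is at least $N$, so (a) holds.

*Case 5 (rule R6).* For (S), let $u(\eta)$ have a true body. By (O2), there is a valuation $u'$ such that $u'(K)=u(K\vartheta)$ and $u'(B)$ is true. For each existential variable $X$ of $\delta$, reset the value of $u$ at the variable $X\vartheta$ to $u'(X)$. By the conditions of R6, these variables are distinct, and the values of $H$, $B_L$, $B_R$, and of $Y\vartheta$ for the remaining variables $Y$ of $B$ do not change. Now $u(B\vartheta)=u'(B)$. Thus $u(\gamma)$ has a true body, and $u(H)$ is true.

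For (C), we apply (W) to $v(\delta\vartheta)$. The atom $v(K\vartheta)$ is true, and so is the body of $v(\eta)$. If $v(K\vartheta)$ has the stratum of $v(H)$, then by (W) the slack of $v(\eta)$ is at least $s-1$. Otherwise $v(K\vartheta)$ is not counted, and the slack is at least $s$. Since $\gamma$ is foldable, $s\ge N-k$, and (a) holds.

*Case 6 (rule R7).* Let $v$ be any valuation. By (O2) and the absence of existential variables, $v(K\vartheta)$ is true iff some $v(L_i\vartheta)$ is true. Hence the bodies of $v(\gamma)$ and $v(\eta)$ have the same truth value, which gives (S). The only inserted literal is negative, so the slack does not decrease and (b) holds. ∎

**Proof of Theorem 1.** By Lemma 1, $P_0\cup\mathit{Defs}_n$ and $P_n$ are locally stratified w.r.t. $\sigma$. By Proposition 1, $M$ is a model of $Q_n=P_n$, and each $H\in M$ has an $n$-witness $H\leftarrow G$. Every atom $A$ of $G$ of stratum $\sigma(H)$ satisfies $w(A)\le w_H(G)<w(H)$. Lemma 3 now gives $M(P_n)=M=M(P_0\cup\mathit{Defs}_n)$. ∎
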